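# The Exact Price of Horizon-Independence in Exponential Families on Finite Alphabets

Claude

*Autonomous unpublished manuscript*

## Abstract

The normalized maximum likelihood distribution has the least worst-case log-loss regret at a given horizon. Watanabe and Roos (2015) proved that in the multinomial model no horizon-independent strategy matches this regret up to $o(1)$, but did not quantify the loss. We determine the loss, with exact leading constants, for every exponential family on a finite alphabet. If a strategy is within $\delta$ of the minimax regret at horizon $N$, then it exceeds the minimax regret by at least $(\kappa\Phi(\delta)+o(1))/\sqrt N$ at every much larger horizon, and this bound is attained. Here $\Phi$ is an explicit function that does not depend on the model, and $\kappa$ is the ratio of the model's boundary area to its volume in the Fisher metric. We also find the least excess regret achievable on any window of large horizons. As a consequence, $\frac23\log_2(1/\varepsilon)+O(1)$ bits of information about the horizon are necessary and sufficient for excess regret $\varepsilon$.

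**Keywords:** on-line learning, normalized maximum likelihood, minimax regret, unknown horizon, exponential family, Jeffreys mixture

## 1. Introduction

When the length $n$ of a sequence is known, the worst-case log-loss regret with respect to a model is minimized by the normalized maximum likelihood (NML) distribution (Shtarkov, 1987). The NML distributions for different lengths are usually not marginals of one another (Bartlett et al., 2013; Grünwald and Roos, 2019). A predictor that does not know the length, or *horizon*, must therefore accept more than the minimax regret. We call the difference its *excess regret*.

The multinomial model on $m$ symbols is the best understood case. The Jeffreys mixture of Krichevsky and Trofimov (1981) has limiting excess regret $\frac{m-1}{2}\ln2$, caused by sequences near the boundary of the simplex. Xie and Barron (2000) removed this excess by placing a horizon-dependent amount of prior mass near the boundary. Takeuchi and Barron (2024) give horizon-dependent mixtures for much more general families. Watanabe and Roos (2015, Theorem 2) showed that for the multinomial model some dependence on the horizon is unavoidable: the excess regret of a horizon-independent strategy cannot tend to zero. The cost of an unknown horizon has also been studied for bounded losses (Luo and Schapire, 2014) and for e-processes (Corenflos, 2026).

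The theorem of Watanabe and Roos leaves two questions. The first is the size of the loss. Their lower bound is an unspecified constant that depends on the strategy, and the limiting excess can in fact be arbitrarily small. A quantitative theorem must therefore relate the excess regrets at different horizons. The second question, which they pose explicitly, concerns other models. For these they exclude only a stronger, two-sided form of minimaxity, under an additional assumption.

We answer both questions for all exponential families on finite alphabets. These include log-linear models, undirected graphical models and Ising models, and we place no restriction on the sequences. Our main result (Theorem 2) consists of two inequalities between the excess regrets at two horizons. The first implies the theorem of Watanabe and Roos for the whole class. Theorem 3 shows that the constants in both are optimal. From these results we obtain the number of horizon-independent strategies needed to serve all horizons (Corollary 4). For the multinomial model we further show that each half bit of excess tolerated at horizon $N$ reduces the order of the permanent loss by a factor $\sqrt N$ (Theorem 5).

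The idea of comparing both NML and the given strategy with the Jeffreys mixture is due to Watanabe and Roos. We make the comparison precise to order $n^{-1/2}$, and that of its increments to order $n^{-3/2}$, uniformly up to the boundary of the model.

## 2. Preliminaries

Let $\mathcal X$ be an alphabet of $m$ symbols, and consider the model

$$p_\theta(x)=h(x)\exp\{\theta\cdot T(x)-\psi(\theta)\},\qquad\theta\in\mathbb R^d,\tag{1}$$

extended to sequences by independence. We assume only that $d\ge1$, that $h>0$, and that the points $T(x)$ affinely span $\mathbb R^d$. The multinomial model is the case $d=m-1$. Write

$$\hat p(x^n)=\sup_\theta p_\theta(x^n),\qquad C_n=\sum_{x^n}\hat p(x^n),\qquad p^{(n)}_{\rm NML}=\hat p/C_n .$$

A *horizon-independent strategy* $g$ is a consistent sequence of distributions on $\mathcal X^n$, or equivalently a probability measure on infinite sequences. Its excess regret at horizon $n$ is

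$$R_n(g)=\max_{x^n}\ln\frac{\hat p(x^n)}{g(x^n)}-\ln C_n=\max_{x^n}\ln\frac{p^{(n)}_{\rm NML}(x^n)}{g(x^n)}\in[0,\infty].\tag{2}$$

The strategy is *asymptotically minimax* if $R_n(g)\to0$.

Let $I(\theta)=\nabla^2\psi(\theta)$ be the Fisher information, and let $V=\int\sqrt{\det I(\theta)}\,d\theta$. This volume is finite (Appendix D). For each facet $F$ of the convex hull of $T(\mathcal X)$, conditioning (1) on $T(x)\in F$ gives an exponential family of dimension $d-1$. Denote its volume by $V_F$, with $V_F=1$ if $d=1$. The model enters our bounds only through

$$\kappa=\frac1V\sum_FV_F,\qquad a=\frac{\sqrt{2\pi}}3\,\kappa .\tag{3}$$

For integers $k\ge0$, with $0^0=1$, define

$$r_k=\frac{\sqrt{2\pi}\,k^ke^{-k}}{\Gamma(k+1/2)},\qquad\gamma_k=\frac{\Gamma(k+1/2)}{k!}.\tag{4}$$

The numbers $r_k$ appear, in logarithmic form, in Xie and Barron (2000) and in Lemma 1 of Watanabe and Roos (2015). They decrease strictly from $r_0=\sqrt2$, because $\ln(r_{k+1}/r_k)=\int_k^{k+1}\ln t\,dt-\ln(k+\frac12)<0$. Stirling's formula gives $r_k=1+O(1/k)$ and $\gamma_k\sim k^{-1/2}$. Hence

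$$\Phi(\delta)=\sum_{k\ge0}\gamma_k\,(e^{-\delta}r_k-1)^+\tag{5}$$

is finite, uniformly continuous and non-increasing for $\delta\ge0$. It is positive exactly when $\delta<\frac12\ln2$, and we set $\Phi(\infty)=0$. Appendix A shows that $\Phi(0)=\sqrt{2\pi}/3$, so that $a=\kappa\Phi(0)$.

Let $w$ be the Jeffreys prior, with density $\sqrt{\det I}/V$, and let $J(x^n)=\int p_\theta(x^n)\,dw$. Expectations under $J$ and $p_\theta$ are written $\mathbb E$ and $\mathbb E_\theta$, and $\mathbb E[X;A]$ means $\mathbb E[X1_A]$. Define

$$W_n=\frac{\hat p(x^n)}{(n/2\pi)^{d/2}\,V\,J(x^n)},\qquad Z_n=\mathbb EW_n=\frac{C_n}{(n/2\pi)^{d/2}V},\qquad L_n=\frac{W_n}{Z_n}=\frac{p^{(n)}_{\rm NML}(x^n)}{J(x^n)}.\tag{6}$$

We also use $W_n^*=\sup_{t\ge n}W_t$ and $\Delta_n=W_n-\mathbb E[W_{n+1}\mid x^n]$. Finally, $G_N$ is the event that every symbol occurs at least $\sqrt N$ times in $x^N$.

## 3. Unachievability of Small Excess Regret at Two Horizons

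The main theorem rests on the following description of $W_n$, which is proved in Appendix A.

**Lemma 1** *For every model (1), the following hold.*

*(i) As $n\to\infty$, both $\sqrt n\,\mathbb E(e^{-\delta}W_n-1)^+$ and $\sqrt n\,\mathbb E(e^{-\delta}W^*_n-1)^+$ converge to $\kappa\Phi(\delta)$, uniformly in $\delta\ge0$. Moreover, $\sqrt n\,\mathbb E(1-W_n)^+\to0$.*

*(ii) As $n\to\infty$, both $n^{3/2}\,\mathbb E\Delta_n$ and $n^{3/2}\,\mathbb E\Delta_n^+$ converge to $a/2$.*

*(iii) As $N\to\infty$, $\ \sup_{n\ge N}n^{3/2}\,\mathbb E[|\Delta_n|;G_N]\to0$.*

Part (i) with $\delta=0$ gives $Z_n=1+(a+o(1))/\sqrt n$, that is,

$$\ln C_n=\frac d2\ln\frac n{2\pi}+\ln V+\frac{a+o(1)}{\sqrt n}.\tag{7}$$

The first two terms are those of Rissanen (1996), and Szpankowski (1998) found the third for the multinomial model. Since $Z_n-Z_{n+1}=\mathbb E\Delta_n$, the sequence $Z_n$ is eventually decreasing and greater than one. The next theorem shows that the coefficient $a$ in (7) is also the price of not knowing the horizon.

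**Theorem 2** *For every model (1) there is a sequence $\eta_N\to0$ such that every horizon-independent strategy $g$ satisfies, for all $M>N\ge1$,*

$$R_M(g)\ \ge\ \frac{\kappa\,\Phi(R_N(g))-\eta_N}{\sqrt N}-\frac a{\sqrt M}\tag{8}$$

*and*

$$\max\{R_N(g),R_M(g)\}\ \ge\ (a-\eta_N)\Big(\frac1{\sqrt N}-\frac1{\sqrt M}\Big).\tag{9}$$

*In particular, $\liminf_nR_n(g)>0$, so $g$ is not asymptotically minimax.*

**Proof** Both inequalities are trivial when $\eta_N\ge a$, so we may assume that $N$ is large. Write $R_n=R_n(g)$. All $o(1)$ terms below refer to $N\to\infty$ and are uniform in $g$ and $M$.

Let $A$ be an event determined by $x^N$. Bounding $g(A)$ by (2) at horizon $N$, and $g(A^c)$ by (2) at horizon $M$, gives

$$1\ \ge\ e^{-R_N}\,\mathbb E[L_N;A]+e^{-R_M}\big(1-\mathbb E[L_M;A]\big).\tag{10}$$

It follows that

$$R_M\ge1-e^{-R_M}\ge\mathbb E[e^{-R_N}L_N-1;A]-\mathbb E[L_M-1;A].$$

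Choosing $A=\{e^{-R_N}L_N>1\}$, we obtain

$$R_M\ \ge\ \mathbb E(e^{-R_N}L_N-1)^+-\mathbb E(L_M-1)^+.\tag{11}$$

By Lemma 1(i), the first term is $(\kappa\Phi(R_N+\ln Z_N)+o(1))/\sqrt N$. The second is at most $\mathbb E(W_M-1)^+=(a+o(1))/\sqrt M$. The uniform continuity of $\Phi$ now gives (8).

For (9), put $\omega=N^{-1/2}-M^{-1/2}$. Since $\sum_{n=N}^{M-1}n^{-3/2}=(2+o(1))\omega$, parts (ii) and (iii) of Lemma 1 yield

$$Z_N-Z_M=(a+o(1))\omega,\qquad\sum_{n=N}^{M-1}\mathbb E\Delta_n^+=(a+o(1))\omega,\qquad\sum_{n=N}^{M-1}\mathbb E[\Delta_n;G_N]=o(\omega).\tag{12}$$

Apply (10) with $A=G_N^c$. As $G_N$ is determined by $x^N$,

$$e^{\max\{R_N,R_M\}}-1\ \ge\ \mathbb E[L_M-L_N;G_N]=\frac{Z_N-Z_M}{Z_NZ_M}\,\mathbb E[W_N;G_N]-\frac1{Z_M}\sum_{n=N}^{M-1}\mathbb E[\Delta_n;G_N].$$

The law of large numbers gives $J(G_N)\to1$, and Lemma 1(i) gives $\mathbb E|W_N-1|\to0$. The right side is therefore $(a+o(1))\omega$. Since $\omega\to0$, taking logarithms proves (9).

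Finally, suppose that $\liminf_nR_n=0$. Then some $N$ has $R_N\le0.1$ and $\eta_N<\kappa\Phi(0.1)$. Letting $M\to\infty$ in (8) gives $\liminf_MR_M>0$, a contradiction. ■

Inequality (8) says that a small limiting excess must be paid for over a long initial period. If $\liminf_nR_n(g)\le\varepsilon$, then $\kappa\Phi(R_N(g))\le\varepsilon\sqrt N+\eta_N$ for every $N$. The excess is thus at least $\frac12\ln2-o(1)$ at *every* horizon with $1\ll N\ll\varepsilon^{-2}$. Inequality (9) has a relative error term, so it remains informative even when $M=N+1$.

## 4. Achievability of the Lower Bounds

We now construct strategies that attain (8) when $M/N\to\infty$, and that attain (9) for every $M>N$. Each is a reweighted Jeffreys mixture. For a random variable $Y\ge0$ with $0<\mathbb EY<\infty$, the strategy $g_Y(x^n)=J(x^n)\,\mathbb E[Y\mid x^n]/\mathbb EY$ is horizon-independent. By (2), for any $c>0$,

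$$\mathbb E[Y\mid x^n]\ge cL_n\ \text{ for all }x^n\quad\Longrightarrow\quad R_n(g_Y)\le\ln(\mathbb EY/c).\tag{13}$$

Dominating a process by a martingale in this way is a standard device in optimal stopping. Ramdas et al. (2022) and Corenflos (2026) use related constructions in sequential testing.

**Theorem 3** *For every model (1), the following hold as $N\to\infty$.*

*(i) Let $\delta>0$ be fixed and let $M/N\to\infty$. There is a horizon-independent $g$ such that $R_n(g)\le\delta$ for all $n\ge N$ and*

$$\sup_{n\ge M}R_n(g)\le\frac{\kappa\Phi(\delta)+o(1)}{\sqrt N}.$$

*(ii) Uniformly in $N<M\le\infty$, with the infimum taken over horizon-independent strategies,*

$$\inf_g\ \sup_{N\le n\le M}R_n(g)=(a+o(1))\Big(\frac1{\sqrt N}-\frac1{\sqrt M}\Big).$$

**Proof** Take $N$ so large that $Z_n$ is decreasing and greater than one for $n\ge N$. Then $W_n\ge L_n$ for these $n$.

For (i), let $\delta'=\delta-N^{-1/4}$ and $Y=\max\{e^{-\delta'}W_N^*,W_M^*\}$. By Lemma 1(i),

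$$\mathbb EY\le1+\mathbb E(e^{-\delta'}W_N^*-1)^++\mathbb E(W_M^*-1)^+=1+\frac{\kappa\Phi(\delta)+o(1)}{\sqrt N}.$$

For $n\ge N$, (13) gives $R_n(g_Y)\le\delta'+\ln\mathbb EY$, which is at most $\delta$ when $N$ is large. For $n\ge M$ it gives $R_n(g_Y)\le\ln\mathbb EY$.

The lower bound in (ii) is (9), with a passage to the limit if $M=\infty$. For the upper bound with $M=\infty$, take $Y=W_N^*$. For finite $M$, take $Y=W_M+\sum_{t=N}^{M-1}\Delta_t^+$. If $N\le n\le M$, then

$$\mathbb E[Y\mid x^n]\ge\mathbb E\Big[W_M+\sum_{t=n}^{M-1}\Delta_t\ \Big|\ x^n\Big]=W_n\ge Z_ML_n .$$

By (12), $\mathbb EY=Z_M+(a+o(1))(N^{-1/2}-M^{-1/2})$, and (13) completes the proof. ■

Define the permanent cost of having excess at most $\delta$ at horizon $N$ by

$$\varepsilon_N(\delta)=\inf\big\{\liminf_nR_n(g):\ g\text{ horizon-independent},\ R_N(g)\le\delta\big\}.$$

Theorems 2 and 3 together give

$$\lim_{N\to\infty}\sqrt N\,\varepsilon_N(\delta)=\kappa\,\Phi(\delta)\qquad\text{for every }\delta>0.\tag{14}$$

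They also determine how much must be known about the horizon. Let $K(\varepsilon)$ be the least size of a set of horizon-independent strategies that contains, for each $n\ge1$, a member with $R_n\le\varepsilon$. Then $\lceil\log_2K(\varepsilon)\rceil$ is the length of the shortest fixed-length message about the horizon that permits excess regret $\varepsilon$.

**Corollary 4** *For every model (1), as $\varepsilon\to0$,*

$$K(\varepsilon)\sim c_*\Big(\frac a{2\varepsilon}\Big)^{2/3},\qquad c_*=\sum_{s\ge1}\frac1{s^{1/3}(s+1)}\approx2.79.\tag{15}$$

**Proof** Let $\mathcal N(\nu)$ be the least number of closed intervals of length $\nu$ that cover $\{n^{-1/2}:n\ge1\}$. Fix $0<\eta<a$ and take $N_0$ large. By (9), the points $n^{-1/2}$ with $n\ge N_0$ that one strategy serves have diameter at most $\varepsilon/(a-\eta)$. By Theorem 3(ii), one strategy serves all such points in an interval of length $\varepsilon/(a+\eta)$. A single horizon is served by any extension of its NML distribution. Hence

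$$\mathcal N\Big(\frac\varepsilon{a-\eta}\Big)-N_0\le K(\varepsilon)\le\mathcal N\Big(\frac\varepsilon{a+\eta}\Big)+N_0 .$$

It remains to show that $\mathcal N(\nu)\sim c_*n_0$, where $n_0=(2\nu)^{-2/3}$.

The greedy cover, starting from $n=1$, is optimal. If $n\sim tn_0$ and $s$ is fixed, then $n^{-1/2}-(n+s)^{-1/2}\sim s\nu t^{-3/2}$. So, unless $t^{3/2}$ is an integer, the greedy block containing $n$ has $\lfloor t^{3/2}\rfloor+1$ elements for small $\nu$. The horizons beyond $Bn_0$ meet at most $2+2n_0/\sqrt B$ blocks. Summing the reciprocal block sizes over $n\le Bn_0$, and then letting $B\to\infty$, gives

$$\frac{\mathcal N(\nu)}{n_0}\to\int_0^\infty\frac{dt}{\lfloor t^{3/2}\rfloor+1}=\sum_{s\ge0}\frac{(s+1)^{2/3}-s^{2/3}}{s+1}=c_*.\qquad■$$

## 5. Results for Specific Models

We first evaluate the constants in some standard models. We then examine the multinomial model in the range where the limit (14) is zero.

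### 5.1 Values of the Constants

The multinomial model has $V=\pi^{m/2}/\Gamma(m/2)$, and its $m$ facets are multinomial models on $m-1$ symbols. For a product of models the volumes multiply, so the values of $\kappa$ add.

| Model | $\kappa$ | $a$ |
|---|---|---|
| Bernoulli | $2/\pi$ | $0.532$ |
| Multinomial, $m=3$ | $3/2$ | $1.253$ |
| Multinomial, $m=4$ | $8/\pi$ | $2.128$ |
| Two independent bits | $4/\pi$ | $1.064$ |
| Binomial with $l$ trials | $2/(\pi\sqrt l)$ | $0.532/\sqrt l$ |

If $\ln r_1\le\delta\le\frac12\ln2$, where $\ln r_1\approx0.040$, only the first term of (5) remains, and $\Phi(\delta)=\sqrt\pi(\sqrt2e^{-\delta}-1)$. In the Bernoulli model, for example, being within $0.1$ nats of NML at a large horizon $N$ costs about $0.316/\sqrt N$ nats permanently.

### 5.2 The Multinomial Model

Let $n_1,\dots,n_m$ be the symbol counts of $x^n$. Since $J(x^n)\propto\prod_i\Gamma(n_i+\frac12)$ and $\hat p(x^n)\propto\prod_in_i^{n_i}$, we have

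$$L_n=\Pi_n/z_n,\qquad\Pi_n=\prod_{i=1}^mr_{n_i},\qquad z_n=\mathbb E\Pi_n .$$

Along every sequence, $\Pi_n$ is decreasing and greater than one.

This gives a simple strategy that attains Theorem 3(ii): use $p^{(N)}_{\rm NML}$ for the first $N$ symbols and the Krichevsky–Trofimov rule afterwards. Its excess at $n\ge N$ is at most $\ln(z_N/z_n)$. The ratio $z_n/Z_n=\sqrt{2\pi}\,n^{n+(m-1)/2}e^{-n}/\Gamma(n+m/2)$ tends to one, and its logarithm has increments $O(n^{-2})$. By (12), the excess is therefore at most $(a+o(1))(N^{-1/2}-n^{-1/2})$.

For $m\ge3$, the limiting excess of the Jeffreys mixture lies beyond the point $\frac12\ln2$ at which $\Phi$ vanishes. Between these two values, the order of the permanent cost changes in steps.

**Theorem 5** *In the multinomial model, let $1\le j\le m-1$ and $\frac{j-1}2\ln2<\delta<\frac j2\ln2$. Then*

$$\lim_{N\to\infty}N^{j/2}\varepsilon_N(\delta)=\binom mj\frac{\Gamma(m/2)}{\pi^{j/2}\,\Gamma(\frac{m-j}2)}\sum_{k_1,\dots,k_j\ge0}\gamma_{k_1}\cdots\gamma_{k_j}\big(e^{-\delta}r_{k_1}\cdots r_{k_j}-1\big)^+,\tag{16}$$

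*and the limit is positive and finite.*

**Proof** We first show that

$$\mathbb E(e^{-\delta}\Pi_N/z_N-1)^+\le\varepsilon_N(\delta)\le\mathbb E(e^{-\delta}\Pi_N-1)^+.\tag{17}$$

The lower bound is (11) with $M\to\infty$. For the upper bound, take $Y=\max\{e^{-\delta}\Pi_N,W_M^*\}$. Lemma 1(i) and $\Pi_N>1$ give

$$\limsup_{M\to\infty}\mathbb EY\le\mathbb E\max\{e^{-\delta}\Pi_N,1\}<z_N .$$

For large $M$, (13) therefore yields $R_N(g_Y)\le\delta$, and $R_n(g_Y)\le\ln\mathbb EY$ for all $n\ge M$. Letting $M\to\infty$ proves (17).

Choose $k^*$ with $2^{(j-1)/2}r_{k^*}^m\le e^\delta$. Both integrands in (17) are bounded, and they vanish unless at least $j$ counts are below $k^*$. Under $J$ the counts are Dirichlet-multinomial. Thus $j$ specified counts take fixed values $k_1,\dots,k_j$, with sum $k$, with probability

$$\frac{\Gamma(m/2)\prod_i\gamma_{k_i}}{\pi^{j/2}\,\Gamma(\frac{m-j}2)}\cdot\frac{N!\ \Gamma(N-k+\frac{m-j}2)}{(N-k)!\ \Gamma(N+\frac m2)}.\tag{18}$$

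The second factor is asymptotic to $N^{-j/2}$. For any fixed $B$, the event that $j+1$ counts are at most $B$ has probability $o(N^{-j/2})$. This follows from (18) if $j+1<m$, and the event is eventually empty if $j+1=m$. We may therefore ignore overlaps between the $\binom mj$ choices of counts, and replace the other $m-j$ factors of $\Pi_N$ by one. Since $z_N\to1$, both sides of (17) have the asymptotics (16).

The sum in (16) has nonzero terms only when all $k_i<k^*$, and its term at the origin is positive. ■

## 6. Conclusions

No horizon-independent strategy is asymptotically minimax in any exponential family of positive dimension on a finite alphabet. To first order, the loss comes entirely from the facets of the model and is proportional to the area-to-volume ratio $\kappa$. We obtained exact constants for the permanent cost of accuracy at one horizon, for the cost of a window of horizons, and for the number of strategies that serve all horizons.

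Our error terms are for a fixed model and are not explicit, and we make no claim that the strategies of Theorem 3 are efficiently computable in general. Curved families and Markov sources are natural next cases. There the observed and expected information differ, so the interior of the model may also contribute to the price.

## Appendix A. Proof of Lemma 1

Throughout the appendices, $C$ and $c$ are positive constants that depend only on the model. We set up notation, state three auxiliary lemmas, and deduce Lemma 1 from them.

Let $\rho(\theta)\le C$ be the least eigenvalue of $I(\theta)$. Say that a set of symbols *spans* if its $T$-values affinely span $\mathbb R^d$. If the symbols of probability at least $s$ span, then $\rho(\theta)\ge cs$.

At a base point $\theta$, write $\|u\|^2=u^\top I(\theta)u$ and $D(u)=\psi(\theta+u)-\psi(\theta)-u\cdot\nabla\psi(\theta)$. The Euclidean norm is $|u|$. The ratio $p_{\theta+u}/p_\theta$ lies between $e^{-C|u|}$ and $e^{C|u|}$, and a variance is a minimum of mean squared deviations. Hence

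$$e^{-C|u|}I(\theta)\preceq I(\theta+u)\preceq e^{C|u|}I(\theta),\qquad e^{-C|u|}\|u\|^2\le2D(u)\le e^{C|u|}\|u\|^2.\tag{19}$$

These are self-concordance bounds of the kind used by Bach (2010). The Cauchy–Binet formula, applied to the second moment matrix of $(1,T)$, gives

$$\det I(\theta)=\sum_Sc_S\prod_{x\in S}p_\theta(x),\tag{20}$$

where $S$ ranges over the spanning sets of $d+1$ symbols and the $c_S$ are positive constants.

Let $s_n=\sum_x\hat p(x^nx)/\hat p(x^n)$. This is the normalizer of the last-step minimax algorithm (Takimoto and Warmuth, 2000; Kotłowski and Grünwald, 2011). By (6),

$$\Delta_n=W_n\big\{1-(1+1/n)^{-d/2}s_n\big\}.\tag{21}$$

**Lemma 6** *Let $\hat\rho=\rho(\hat\theta)$ if the maximum likelihood estimate $\hat\theta$ of $x^n$ exists, and $\hat\rho=0$ otherwise. For all $n\ge1$ and all $x^n$,*

$$|W_n-1|+|n(s_n-1)-d/2|+n|\Delta_n|\le C\min\{1,1/(n\hat\rho)\}.$$

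Next fix a facet $F$. An invertible affine change of $T$ preserves the model and the volumes, and changes $\rho$ by a bounded factor. We may thus write $T=(U,H)$, where $H\ge0$ vanishes exactly on $F$ and has least positive value $1$. Write $\theta=(\phi,\ln v)$. Let $\psi_F(\phi)=\ln\sum_{H(x)=0}h(x)e^{\phi\cdot U(x)}$ and $I_F=\nabla^2\psi_F$, and put

$$b(\phi)=\sum_{H(x)=1}h(x)e^{\phi\cdot U(x)-\psi_F(\phi)},\qquad\beta=\sum_{H(x)>0}h(x)e^{\phi\cdot U(x)-\psi_F(\phi)}v^{H(x)} .$$

Then $\psi=\psi_F+\ln(1+\beta)$ and $\beta\ge vb(\phi)$. If $d=1$, the variables $U$ and $\phi$ are absent and $\det I_F=1$.

We use the Poisson scaling, familiar in the multinomial case from Krichevsky (1998):

$$\theta_n(\phi,\lambda)=\Big(\phi,\ \ln\frac{\lambda}{nb(\phi)}\Big),\qquad\lambda>0,\qquad d\theta=\frac{d\phi\,d\lambda}\lambda .$$

At this parameter, $nP(H=1)\to\lambda$ and $nP(H>1)\to0$. With $\Sigma_n=\mathrm{diag}(1,\dots,1,\sqrt n)$, it follows that

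$$\Sigma_n\,I(\theta_n(\phi,\lambda))\,\Sigma_n\to\mathrm{diag}(I_F(\phi),\lambda),\tag{22}$$

locally uniformly in $(\phi,\lambda)$. In particular, $\liminf_n n\rho(\theta_n(\phi,\lambda))\ge c\lambda$.

Every spanning set contains a symbol with $H>0$. Considering $v\le1$ and $v>1$ separately shows that $P(H>0)\le\min\{1,\beta\}\le Ce^{C|\phi|}v$. So (20) gives, for all $n$, $\phi$ and $\lambda$,

$$n\det I(\theta_n(\phi,\lambda))\le Ce^{C|\phi|}\lambda.\tag{23}$$

The next two lemmas hold along any sequence of values of $n$ tending to infinity. Bars denote sample means.

**Lemma 7** *Fix $k$ and $\phi_0$. Suppose that $x^n$ contains exactly $k$ symbols with $H=1$ and none with $H>1$, and that $\bar U_n\to\nabla\psi_F(\phi_0)$. Then $W_n\to r_k$ and $n\Delta_n\to(k+\frac12)(r_k-r_{k+1})$.*

**Lemma 8** *Let $f_n$ be measurable functions with $|f_n(\theta)|\le C\min\{1,1/(n\rho(\theta))\}$. Suppose that $f_n(\theta_n(\phi,\lambda))\to f(\lambda)$ for every facet and all $\phi,\lambda$. Then*

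$$\sqrt n\int f_n\,dw\to\kappa\int_0^\infty f(\lambda)\lambda^{-1/2}d\lambda .$$

**Proof of Lemma 1** We first verify the bound that Lemma 8 requires:

$$\mathbb E_\theta\Big[\sup_{t\ge n}|W_t-1|+n|\Delta_n|\Big]\le C\min\{1,1/(n\rho(\theta))\}.\tag{24}$$

Write $\rho=\rho(\theta)$ and $\zeta_t=I(\theta)^{-1/2}(\bar T_t-\nabla\psi(\theta))$. If $\|u\|^2=\rho$, then $|u|\le1$, and (19) gives

$$\frac1t\ln\frac{p_{\theta+u}(x^t)}{p_\theta(x^t)}\le\sqrt\rho\,|\zeta_t|-c\rho .$$

When $|\zeta_t|<c\sqrt\rho$, concavity places the maximum likelihood estimate inside this ellipsoid. Then $\hat\rho\ge\rho/C$ by (19). The sequence $\zeta_t$ is a reverse martingale with $\mathbb E_\theta|\zeta_n|^2=d/n$. By Doob's inequality, the probability that $|\zeta_t|\ge c\sqrt\rho$ for some $t\ge n$ is at most $C/(n\rho)$. Lemma 6 now gives (24).

Next let the data be drawn from $\theta_n(\phi,\lambda)$, and let $k_t$ count the symbols with $H=1$ in $x^t$. Then $k_n$ converges in distribution to a Poisson variable with mean $\lambda$. Fix an integer $B$. The counts $k_{Bn}$ are tight, and with probability tending to one no symbol with $H>1$ occurs by time $Bn$. Doob's inequality also gives $\sup_{t\ge n}|\bar U_t-\nabla\psi_F(\phi)|\to0$ in probability. Since Lemma 7 holds along arbitrary sequences, we obtain, in probability,

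$$\max_{n\le t\le Bn}|W_t-r_{k_t}|\to0,\qquad n\Delta_n-(k_n+\tfrac12)(r_{k_n}-r_{k_n+1})\to0 .$$

By (24), the expectation of $\sup_{t\ge Bn}|W_t-1|$ is eventually at most $C/(B\lambda)$. Also, $r_{k_t}$ is non-increasing in $t$ and greater than one. Letting $B\to\infty$ therefore shows that $W_n^*-r_{k_n}\to0$ in probability.

All these variables are bounded by Lemma 6, so their expectations converge to the corresponding Poisson expectations. We apply Lemma 8 to them, using $\mathbb E=\int\mathbb E_\theta\,dw$ and

$$\int_0^\infty\frac{e^{-\lambda}\lambda^k}{k!}\,\lambda^{-1/2}d\lambda=\gamma_k .$$

This gives the limits in (i) for each $\delta$. The convergence is uniform because the functions of $\delta$ are nonnegative and non-increasing, and their limit is continuous and eventually zero.

We can now identify $\Phi(0)$. Part (i) gives $Z_n=1+(\kappa\Phi(0)+o(1))/\sqrt n$ in every model. The Bernoulli model has $V=\pi$, $\kappa=2/\pi$ and $C_n=\sqrt{\pi n/2}+\frac23+o(1)$ (Szpankowski, 1998). Comparing the two expansions gives $\Phi(0)=\sqrt{2\pi}/3$.

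For (ii), induction gives $(2k+1)\gamma_k=\sum_{i\le k}\gamma_i$. By Lemma 8, both limits equal

$$\kappa\sum_k\gamma_k(k+\tfrac12)(r_k-r_{k+1})=\frac\kappa2\sum_i\gamma_i(r_i-1)=\frac a2 .$$

For (iii), take any sequence of pairs $n\ge N\to\infty$, and let $f_n(\theta)=n\,\mathbb E_\theta[|\Delta_n|;G_N]$. Under $\theta_n(\phi,\lambda)$, the expected number of symbols with $H>0$ in $x^N$ is bounded, so the probability of $G_N$ tends to zero. Lemma 8 applies with $f=0$. ■

## Appendix B. Proof of Lemma 6

**Proof** By (21) and $\hat\rho\le C$, it suffices to treat $W_n$ and $s_n$. For each we prove a uniform bound, and then a finer bound when $\xi=(n\hat\rho)^{-1/2}$ is below a small constant.

*Uniform bound on $W_n$.* Choose $\theta$ with $p_\theta(x^n)\ge\hat p(x^n)/2$, and start from the weights $q=p_\theta$. Call a symbol *heavy* if $q(x)\ge1/(mn)$. At least one symbol is heavy.

If the heavy symbols do not span, take a nonzero affine function $\ell(x)$ of $T(x)$ that vanishes on them. Choose its sign so that $\sum_i\ell(x_i)\ge0$ and $\ell$ is positive at some symbol. Replace $q$ by $qe^{t\ell}$, where $t>0$ is the first value at which another symbol becomes heavy. This leaves the old heavy weights unchanged, does not decrease $\prod_iq(x_i)$, and enlarges the affine span of the heavy symbols.

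After at most $d$ such steps the heavy symbols span. Moreover, $q(x)\le\max\{p_\theta(x),1/(mn)\}$, so $\sum_xq(x)\le1+1/n$. Normalizing $q$ gives a member $p_{\theta'}$ of the model with

$$p_{\theta'}(x^n)\ge\hat p(x^n)/(2e),\qquad\rho(\theta')\ge c/n .$$

At the base point $\theta'$, consider the half of the ellipsoid $\|u\|^2\le1/n$ on which $u\cdot(\bar T_n-\nabla\psi(\theta'))\ge0$. There $|u|\le C$. By (19), this set has Fisher volume at least $cn^{-d/2}$, and on it $p_{\theta'+u}(x^n)\ge e^{-nD(u)}p_{\theta'}(x^n)\ge c\,\hat p(x^n)$. Hence $W_n\le C$.

*Finer bound on $W_n$.* We use Laplace's method at the base point $\hat\theta$. Substitute $u=(nI(\hat\theta))^{-1/2}z$, so that $|u|\le\xi|z|$. Then

$$\frac1{W_n}=(2\pi)^{-d/2}\int e^{-nD(u)+\Lambda(u)}dz,\qquad\Lambda(u)=\frac12\ln\frac{\det I(\hat\theta+u)}{\det I(\hat\theta)} .$$

By (20), $\ln\det I$ is the logarithm of a finite sum of exponentials of affine functions, minus $(d+1)\psi$. So $\Lambda$ has uniformly bounded first and second derivatives. The third and fourth cumulants of $u\cdot T$ are bounded in absolute value by $C|u|$ and $C|u|^2$ times its variance, respectively.

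On the ball $|z|\le\xi^{-1/3}$, Taylor's theorem and (19) therefore express the exponent as $-|z|^2/2+A_1(z)+A_2(z)$, where $A_1$ is odd and

$$|A_1|\le C\xi(1+|z|^3),\qquad|A_2|\le C\xi^2(1+|z|^4).$$

Both terms are bounded on the ball, so $e^{A_1+A_2}=1+A_1+O(\xi^2(1+|z|^6))$. The odd term integrates to zero, and the ball contributes $1+O(\xi^2)$.

By (19), $nD(u)\ge c$ on $|z|=1$, and by convexity $nD(u)\ge c|z|$ for $|z|\ge1$. Since $\Lambda(u)\le C\xi|z|$, the rest of the integral is $O(\xi^2)$ for small $\xi$. Thus $W_n=1+O(\xi^2)$.

*Uniform bound on $s_n$.* Let $\bar p$ be a limit of distributions $p_{\theta'}$ with $p_{\theta'}(x^n)\to\hat p(x^n)$. For any $\theta$,

$$\sqrt{p_\theta(x)p_{\theta'}(x)}=\big(1-\tfrac12|\sqrt{p_\theta}-\sqrt{p_{\theta'}}|^2\big)\,p_{(\theta+\theta')/2}(x).$$

Multiply over the sample, square, and pass to the limit. With $\chi=|\sqrt{p_\theta}-\sqrt{\bar p}|$, this gives $p_\theta(x^n)\le e^{-n\chi^2}\hat p(x^n)$. By the Cauchy–Schwarz inequality,

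$$p_\theta(x)\le\big(\sqrt{\bar p(x)}+\chi\big)^2\le(\bar p(x)+1/n)(1+n\chi^2).$$

Hence $\bar p(x)\le\hat p(x^nx)/\hat p(x^n)\le\bar p(x)+1/n$, and so $1\le s_n\le1+m/n$.

*Finer bound on $s_n$.* For a symbol $x$, let $y=T(x)-\bar T_n$, $Q(x)=y^\top I(\hat\theta)^{-1}y$ and $\tau=\sqrt{Q(x)/\hat\rho}\,/n$. We claim that whenever $\tau$ is below a small constant,

$$\ln\frac{\hat p(x^nx)}{\hat p(x^n)\,p_{\hat\theta}(x)}=\sup_u\{u\cdot y-(n+1)D(u)\}=\frac{Q(x)}{2(n+1)}\,(1+O(\tau)).\tag{25}$$

The first equality follows from $\nabla\psi(\hat\theta)=\bar T_n$. The second is trivial if $Q(x)=0$. Otherwise, consider the ellipsoid $\|u\|\le4\sqrt{Q(x)}/(n+1)$. On it $|u|\le4\tau$, so $D(u)=\frac12\|u\|^2(1+O(\tau))$ by (19). The concave objective is negative on the boundary, so its maximum lies inside. Maximizing the upper and lower quadratic bounds gives (25).

Since $Q(x)\le C/\hat\rho$, each of $\tau$, $Q(x)/n$ and $1/n$ is $O(\xi^2)$. Exponentiating (25) and using $\sum_xp_{\hat\theta}(x)Q(x)=d$, we obtain $n(s_n-1)=d/2+O(\xi^2)$. ■

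## Appendix C. Proof of Lemma 7

**Proof** At first, allow $k=\sum_iH(x_i)$ to be any fixed nonnegative real number. For large $n$ we have $\bar U_n=\nabla\psi_F(\phi_n)$ with $\phi_n\to\phi_0$. Let $\psi_F^*$ be the convex conjugate of $\psi_F$, and let $D_F$ be the analogue of $D$ for $\psi_F$ at $\phi_n$. With $\phi=\phi_n+z/\sqrt n$,

$$p_{\theta_n(\phi,\lambda)}(x^n)=\Big(\prod_ih(x_i)\Big)\,e^{n\psi_F^*(\bar U_n)}\,(nb(\phi_0))^{-k}\,q_n(z,\lambda),\tag{26}$$

where

$$q_n(z,\lambda)=e^{-nD_F(z/\sqrt n)}\Big(\frac{b(\phi_0)}{b(\phi)}\Big)^k\lambda^k(1+\beta)^{-n}\ \longrightarrow\ e^{-z^\top I_F(\phi_0)z/2}\,\lambda^ke^{-\lambda}$$

uniformly on bounded sets.

By convexity, $nD_F(z/\sqrt n)$ grows at least linearly in $|z|$, uniformly for large $n$. The function $\ln b$ is Lipschitz. For $n\ge k+1$ we have $(1+\beta)^n\ge(1+\lambda/n)^n\ge(1+\lambda/(k+1))^{k+1}$. So for large $n$,

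$$q_n(z,\lambda)\le C'e^{-c'|z|}/(1+\lambda),$$

with positive constants depending on $k$ and $\phi_0$. It follows that $\sup q_n\to k^ke^{-k}$. By (22), (23) and dominated convergence,

$$\frac1{W_n}=\frac{(2\pi)^{-d/2}}{\sup q_n}\iint q_n\sqrt{n\det I}\ \frac{dz\,d\lambda}\lambda\ \longrightarrow\ \frac{\Gamma(k+1/2)}{\sqrt{2\pi}\,k^ke^{-k}} .$$

Under the hypotheses of the lemma, this says that $W_n\to r_k$.

We turn to $s_n$, beginning with the symbols for which $H(x)>0$. Apply (26) to both $x^n$ and $x^nx$, and note that

$$(n+1)\psi_F^*(\bar U_{n+1})-n\psi_F^*(\bar U_n)\to\phi_0\cdot U(x)-\psi_F(\phi_0).$$

Writing $H=H(x)$, we obtain

$$\frac{\hat p(x^nx)}{\hat p(x^n)}\sim\frac{h(x)e^{\phi_0\cdot U(x)-\psi_F(\phi_0)}}{(nb(\phi_0))^H}\cdot\frac{(k+H)^{k+H}e^{-H}}{k^k}.$$

Only the symbols with $H=1$ contribute at order $1/n$. By the definition of $b$,

$$n\sum_{H(x)>0}\frac{\hat p(x^nx)}{\hat p(x^n)}\to\frac{(k+1)^{k+1}}{e\,k^k}=\Big(k+\frac12\Big)\frac{r_{k+1}}{r_k}.\tag{27}$$

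For the remaining symbols we claim that

$$\sum_{H(x)=0}\frac{\hat p(x^nx)}{\hat p(x^n)}=1-\frac kn+\frac{d-1}{2n}+o(1/n).\tag{28}$$

If $k=0$, all the maximized likelihoods in (28) are those of the facet family. The claim is then Lemma 6 for that family, or is trivial if $d=1$.

If $k\ge1$, then for large $n$ the function $q_n$ attains its maximum at a point that tends to $(0,k)$. So $\hat\theta$ exists and gives probability $(k+o(1))/n$ to $\{H>0\}$. By (22), $n\hat\rho$ is bounded away from zero. For $H(x)=0$ we have

$$\Sigma_n(T(x)-\bar T_n)\to(U(x)-\nabla\psi_F(\phi_0),\,0).$$

By (22) again, $Q(x)$ converges to the corresponding quadratic form of the facet family at $\phi_0$, whose mean is $d-1$. In particular $\tau\to0$, and (25) gives (28).

Substituting (27) and (28) into (21) yields

$$n\Delta_n\to r_k\Big\{\frac d2+k-\frac{d-1}2-\Big(k+\frac12\Big)\frac{r_{k+1}}{r_k}\Big\}=\Big(k+\frac12\Big)(r_k-r_{k+1}).\qquad■$$

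## Appendix D. Proof of Lemma 8

**Proof** Given $\theta$, choose symbols $y_0,\dots,y_d$ in turn. Each is a most probable symbol whose $T$-value lies outside the affine span of those already chosen, with ties broken in a fixed order. Put $\sigma_j=p_\theta(y_j)$. Then $\sigma_0\ge\dots\ge\sigma_d$, $\sigma_0\ge1/m$ and $\rho(\theta)\ge c\sigma_d$.

Every symbol of probability greater than $\sigma_j$ lies in the span of $y_0,\dots,y_{j-1}$. An affinely independent set contains at most $j$ such symbols. So (20) gives $\det I\le C\sigma_1\cdots\sigma_d$.

On the set of parameters that produce a given tuple $(y_0,\dots,y_d)$, the numbers $u_j=\ln(\sigma_0/\sigma_j)\ge0$, $1\le j\le d$, are affine coordinates for $\theta$. They satisfy $e^{-u_j}/m\le\sigma_j\le e^{-u_j}$. Integrating $\exp(-\sum_ju_j/2)$ and summing over the finitely many tuples shows that $V<\infty$ and

$$w\{\sigma_d\le s,\ \sigma_{d-1}\le s'\}\le C\sqrt{ss'}\qquad(s,s'>0).\tag{29}$$

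For $d=1$, this uses the fact that the set is empty when $s'<1/m$.

Fix $B\ge1$. Split the region $\sigma_d>B/n$ into the shells $2^iB/n<\sigma_d\le2^{i+1}B/n$, and use (29) with $s'=1$. This region contributes to $\int|f_n|\,dw$ at most

$$\sum_{i\ge0}\frac C{2^iB}\sqrt{\frac{2^{i+1}B}n}\le\frac C{\sqrt{Bn}} .$$

By (29), the region where $\sigma_d\le B/n$ and $\sigma_{d-1}\le B^{-2}$ also contributes at most $C/\sqrt{Bn}$.

Now take $\theta$ in the remaining region, where $\sigma_d\le B/n$ and $\sigma_{d-1}>B^{-2}$. Consider the hyperplane through $T(y_0),\dots,T(y_{d-1})$. Every symbol off this hyperplane has probability at most $B/n$. The function $\ln(p_\theta/h)$ is affine in $T$, and at these $d$ points it is bounded in terms of $B$ alone.

Suppose that there are symbols strictly on both sides of the hyperplane. The segment joining two of them crosses it at one of finitely many possible points. At that point the affine function is bounded below in terms of $B$, but it is also at most $\ln(B/n)+C$. For large $n$ this is impossible. Hence the hyperplane defines a facet $F$.

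In the coordinates of $F$, the bounds at the $d$ points bound $|\phi|$, and

$$\lambda\le n\beta=n\,\frac{P(H>0)}{P(H=0)}\le m^2B .$$

So there is $B'\ge B$, independent of $n$, such that for large $n$ the remaining region is covered by the sets

$$\{\theta_n(\phi,\lambda):|\phi|\le B',\ 0<\lambda\le B'\},$$

one for each facet. These sets are disjoint for large $n$. Indeed, on the set belonging to $F$, the symbols on $F$ have probabilities bounded away from zero, and all other symbols have probability $O(1/n)$.

By (22), (23) and dominated convergence, $\sqrt n$ times the $w$-integral of $f_n$ over the set belonging to $F$ tends to

$$\frac1V\int_{|\phi|\le B'}\sqrt{\det I_F(\phi)}\,d\phi\int_0^{B'}f(\lambda)\lambda^{-1/2}d\lambda .$$

Outside these sets, $\sqrt n$ times the integral of $|f_n|$ is at most $C/\sqrt B$. Finally, (22) and the hypothesis give $|f(\lambda)|\le C\min\{1,1/\lambda\}$, so $f(\lambda)\lambda^{-1/2}$ is integrable. Summing over the facets and letting $B\to\infty$ proves the lemma. ■
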